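# Lower Bounds for Metric Preference Learning with Reused Alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preference experiments usually show the same alternatives many times. We ask how far the Chebyshev and minimax-rate estimators of Kingston, von Hinezmeyer and Egerstedt can be improved when $M$ independent standard Gaussian alternatives in $\mathbb R^n$, $n\ge3$, are compared, without response errors, along the edges of a fixed graph. The unknown is an ideal direction or an ideal point of norm at most $\sqrt n$. Let $T(r)$ be the sum of all but the $r$ largest degrees. For every graph and fixed $\eta\in(0,1/2]$, every estimator has worst-case normalized error at least of order $n/(n+T(\lfloor(1-\eta)n\rfloor))$. The two estimators have error $O(n/T(\lceil(1+\eta)n\rceil))$, with probability 0.9, once this ratio is small. Near $M=n$, much more than a constant can be gained. For an ideal direction, the complete graph, and $n/2\le M\le n+n^{7/17}$, the squared error of the minimax-rate estimator, and of the hard-margin ranking SVM, is $\max\{(1-M/n)_+^{2/5},\,n^{-4/17}\}$ up to logarithmic factors. A least-squares estimator achieves $\max\{1-M/n,\,n^{-1/2}\}$ up to a logarithmic factor.

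**Keywords:** Preference Learning, Comparison Graphs, Lower Bounds, Maximum Margin

## 1 Introduction to the Reuse of Alternatives

Producing a motion for an audience to judge can take far more work than asking a question about it. Experimenters therefore build a small pool of alternatives and use each one repeatedly. Kingston, von Hinezmeyer and Egerstedt [12], for instance, collect twenty comparisons among twelve animated motions. From such a preference graph they estimate an ideal point by a Chebyshev center, or an ideal direction by a normalized maximum-margin program, the *minimax-rate* problem.

What is a comparison worth when both of its alternatives have been seen before? Does it matter whether the graph is a star, a matching or a clique? And could another estimator extract more from the same responses?

For random alternatives and error-free responses, we find a simple rule: set aside the roughly $n$ most frequently shown alternatives, where $n$ is the dimension, and count the appearances of the others. Up to constants, and up to the meaning of "roughly," the experiment is worth this many independent comparisons. The estimators of [12] attain the corresponding accuracy.

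The rule leaves open what happens when the whole pool has about $n$ members. For a fully ranked Gaussian pool, we show that the minimax-rate estimator then loses a power of the dimension. Slightly below $M=n$, where error $\varepsilon$ is achievable, its error is about $\varepsilon^{2/5}$. At $M=n$, its error is about $n^{-2/17}$.

## 2 Preference Learning from a Finite Pool

Earlier guarantees can be grouped by how the pairs are formed.

With *independent pairs*, the problem is a form of halfspace learning. For homogeneous halfspaces and isotropic log-concave data, the optimal error from $N$ examples has order $n/N$ [2, 14]. Massimino and Davenport [15] obtain this order for ideal points, uniformly over a ball and up to a logarithm. For Gaussian classification, replica calculations put the maximum-margin rule within a small constant factor of the optimum [5].

With *complete rankings*, Jamieson and Nowak [9] count the orderings that an ideal point can induce. Nguyen, Goyal and Varshney [17] observe numerically that the ordering of $M$ linear measurements gives squared error of order $M^{-4}$ in fixed dimension.

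With *reused alternatives*, the closest work is that of Kadıoğlu et al. [11]. They draw uniformly random pairs from a Gaussian pool and allow noisy responses. They reach error $\varepsilon$ with $\tilde O(n/\varepsilon^2)$ alternatives and $\tilde O(nM/\varepsilon^2)$ comparisons, and leave lower bounds on the number of comparisons open. Shah et al. [18] treat arbitrary graphs for noisy comparisons of items without features, where the Laplacian spectrum governs the error.

We treat arbitrary graphs with features and error-free responses. Our bounds involve only the degrees, and have no logarithmic factors. We also determine the error exponent, near $M=n$, of the minimax-rate estimator and of the hard-margin ranking SVM [8, 10]. We know of no earlier result of either kind.

After formulating the problem, we prove the lower bound for general graphs and then the corresponding upper bound. We next analyze the minimax-rate estimator near $M=n$, and close with applications to particular designs.

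## 3 Problem Formulation

Let $\mathcal G$ be a simple graph with $M$ vertices and $N$ edges. After $\mathcal G$ is fixed, i.i.d. alternatives $x_1,\dots,x_M\in\mathbb R^n$, $n\ge2$, are placed at its vertices. For each edge, the judge reports which endpoint has the higher *score* $t_i=t(x_i)$. The two models of [12] are as follows.

* **Metric costs.** The judge prefers points closer to $\bar x=\sqrt n\,\theta$, where $\|\theta\|\le1$. Thus $t(x)=\langle x,\theta\rangle-\|x\|^2/(2\sqrt n)$. We set $H=\mathbb R^n$.
* **Linear costs.** The ideal is a direction $\theta$ with $\|\theta\|=1$, and $t(x)=\langle x,\theta\rangle$. We set $H=\theta^\perp$.

An estimator sees the alternatives and the responses, and its error is $\|\hat\theta-\theta\|$. A candidate $\theta'$ (any vector in the first model, a unit vector in the second) is *feasible* if its scores satisfy all responses with nonstrict inequality.

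For metric costs, the estimator of [12] is the center of a largest ball in the feasible polytope. For linear costs, it is

$$\bar v=\operatorname*{argmax}_{\|v\|=1}\ \min_{i\text{ preferred to }j}\frac{\langle x_i-x_j,v\rangle}{\|x_i-x_j\|}.\tag{1}$$

Omitting the denominator gives the hard-margin ranking SVM. All of these estimates are feasible.

Our general upper bound uses one hypothesis on the distribution.

**Assumption A.** We have $\operatorname{Var}t(x)\le B$, and for every unit $a\in H$, the pair $(t(x),\langle x,a\rangle)$ has a density $p_a(t,y)\le Be^{-|y|/B}$.

*Example 1.* Assumption A holds with a universal $B$ for linear costs and any isotropic log-concave distribution. Indeed, the pair is isotropic and log-concave in the plane, and such densities have a universal exponential envelope [6].

It also holds with a universal $B$ for metric costs and standard Gaussian alternatives, if $n\ge3$. Here $\operatorname{Var}t=\|\theta\|^2+1/2$. Given $\langle x,a\rangle$, the score is a constant minus $V/(2\sqrt n)$, where $V$ is noncentral $\chi^2_{n-1}$. This law is a mixture of central $\chi^2_k$ laws with $k\ge n-1\ge2$, so its density is $O(n^{-1/2})$. Hence $p_a(t,y)\le Ce^{-y^2/2}$.

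Below, $c$ and $C$ denote positive constants that may change from line to line. They are universal except in Section 5, where they may depend on $\eta$ and $B$.

## 4 The Comparison Graph

Number the vertices so that their degrees satisfy $k_1\ge\dots\ge k_M$, and define the *trimmed degree sum*

$$T(r)\triangleq\sum_{i>r}k_i .$$

This lies between one and two times the number of edges not contained in $\{1,\dots,r\}$. For $0<\eta\le1/2$, write $r_-=\lfloor(1-\eta)n\rfloor$ and $r_+=\lceil(1+\eta)n\rceil$.

**Theorem 1.** *Consider either model, with any distinct alternatives, fixed or random, chosen independently of $\theta$. Let $1\le r\le n-1$ and $p=n-r+1$. For every estimator there is a $\theta$ such that, with probability at least 0.9,*

$$\|\hat\theta-\theta\|\ge c\,\sqrt{\frac pn}\;\frac{p}{p+T(r)}.\tag{2}$$

*For $r=r_-$, the right side is at least $c\,\eta^{3/2}n/(n+T(r_-))$.*

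*Proof.* We apply the classical cell-counting argument (cf. [14]) after revealing part of $\theta$. Draw $\theta$ uniformly from the unit ball or sphere, according to the model, and condition on the alternatives. Choose an $(r-1)$-dimensional subspace containing all $x_i-x_j$ with $i,j\le r$, and reveal the projection of $\theta$ onto it. This determines every response among the first $r$ vertices.

The rest of $\theta$ is uniform on a ball or sphere of some radius $R$ in $\mathbb R^p$. Its dimension $q$ is $p$ or $p-1$. The variable $R^2$ dominates the squared length of $p$ coordinates of a uniform unit vector, so $R^2\ge c'p/n$ with probability at least 0.95.

The remaining responses are signs of at most $T=T(r)$ affine functions of $\theta$. By the usual induction on $T$ and $q$, these cut the ball or sphere into at most

$$2\sum_{j\le q}\binom Tj\le 2\big(e(T+q)/q\big)^q$$

regions. After conditioning on any internal randomness, the estimator is constant on each region. A ball of radius $\varepsilon$ has conditional probability at most $(C\varepsilon/R)^q$. The conditional probability of error at most $\varepsilon$ is therefore at most $2\big(C\varepsilon(T+q)/(qR)\big)^q$.

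This is at most 0.05 when $R^2\ge c'p/n$ and $\varepsilon$ is the right side of (2), with $c$ small. Averaging over $\theta$ completes the proof. ∎

For the upper bound, we pass to a subgraph in which one side has controlled degrees. We will twice use the fact that a binomial variable $Y$ with mean $\mu\le L$ satisfies

$$\mathbb E\min(Y,L)\ge(1-\beta)\mu\qquad\text{if }0<\beta<1,\ L\ge2/\beta^2.\tag{3}$$

Indeed, if $\mu\le L/2$, then $(Y-L)_+\le(Y-\mu)^2/(2L)$. Otherwise $\mathbb E(Y-L)_+\le\sqrt\mu\le\mu\sqrt{2/L}$.

**Lemma 1.** *Let $1/\beta\ge2$ be an integer, and suppose $\Delta\triangleq\lfloor\beta T(r)/r\rfloor\ge2/\beta^2$. Then $\mathcal G$ has a bipartite subgraph, with sides called* probes *and* anchors, *in which every probe has degree at most $\Delta$ and the number $K$ of edges satisfies $(1-2\beta)r\Delta\le K\le r\Delta$.*

*Proof.* Put $\Delta_0=\Delta/\beta\le T(r)/r$. We have $\sum_i\min(k_i,\Delta_0)\ge r\Delta_0$: if $k_r\ge\Delta_0$, the first $r$ terms suffice, and otherwise the remaining terms sum to $T(r)$.

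Let vertex $i$ select $\min(k_i,\Delta_0)$ of its neighbors. Independently make each vertex an anchor with probability $\beta$, and a probe otherwise. Each probe keeps its edges to the anchors it selected, up to a maximum of $\Delta$. By (3), the expected number of edges kept is at least $(1-\beta)^2r\Delta$. Fix an outcome that attains this, and delete any excess edges. ∎

## 5 The Size of the Feasible Set

The same count bounds the error of every feasible estimate.

**Theorem 2.** *Consider either model under Assumption A, and let $0<\eta\le1/2$. There is $C=C(\eta,B)$ such that, for every graph with $T(r_+)\ge Cn$, with probability at least 0.9 every feasible $\theta'$ satisfies*

$$\|\theta'-\theta\|\le\frac{Cn}{T(r_+)}.$$

The proof adds up the constraints from nearly tied comparisons. We show that any displacement of $\theta$ changes these constraints substantially, while the signed changes almost cancel. A large displacement must then violate one of them.

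Let $g_i$ be the projection of $x_i$ onto $H$. Let $f$ and $Q$ be the density and quantile function of the score, and write $t_i=Q(U_i)$ with $U_i$ uniform on $[0,1]$. For almost every score $t$ and all unit $a\in H$, the conditional density of $\langle g,a\rangle$ is at most $Be^{-|y|/B}/f(t)$. (This holds first for a countable dense set of $a$, and then by weak limits.)

Define $\bar g(u)=\mathbb E[g\mid U=u]$, extended by zero outside $[0,1]$. Conditional fourth moments give $\|\bar g(U)\|^4\le C/f(t)$. Bounded variance and Cauchy–Schwarz give $\int\sqrt f\le C$. Hence, with constants depending only on $B$,

$$\int\|\bar g\|^2\le C,\qquad \mathbb E\|g\|^4\le Cn^2,\tag{4}$$

where the second bound follows from the fourth moments of the coordinates.

We now fix constants depending only on $\eta$ and $B$. Let $\beta\le\eta/10^4$ be the reciprocal of an integer. By Chebyshev's inequality, there is $b=b(\beta,B)>0$ with $\Pr(f(t)<b)\le\beta$. Define $\kappa$ and $\lambda$ by

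$$2\kappa B/b=400^{-3/\eta},\qquad\lambda=\eta\kappa/12.$$

Let $J\ge100/\beta^2$ be an integer, to be fixed in Lemma 3. For the next two lemmas, assume

$$r\ge\max(r_+,J),\qquad\Delta=\lfloor\beta T(r)/r\rfloor\ge2^JJ^3,\tag{5}$$

and use only the subgraph from Lemma 1.

It remains to choose the scale at which a comparison is nearly tied. Put $\psi_w(s)=\operatorname{sgn}(s)\mathbf 1\{|s|\le w\}$. Its Fourier transform satisfies

$$|\hat\psi_w(\omega)|\le w\min\{w|\omega|,\,4/(w|\omega|)\}.$$

By Plancherel's theorem and (4), the sum of $w^{-2}\|\psi_w*\bar g\|_{L^2}^2$ over a dyadic sequence of widths is bounded in terms of $B$. Thus some $L\in\{J,2J,\dots,2^{J-1}J\}$ gives

$$\|\psi_w*\bar g\|_{L^2}^2\le Cw^2/J,\qquad w\triangleq\frac{L}{2\Delta}\le J^{-2}.\tag{6}$$

For an edge from probe $i$ to anchor $j$, define

$$\sigma_{ij}=\psi_w(U_i-U_j)\,\mathbf 1\{\beta\le U_j\le1-\beta\}.$$

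Call the edge *short* if $\sigma_{ij}\ne0$. In that case $\sigma_{ij}$ is the sign of $t_i-t_j$.

### 5.1 Short Edges Detect Every Displacement

**Lemma 2.** *With probability at least 0.96,*

$$\Lambda(h)\triangleq\sum_{ij\text{ short}}|\langle g_i-g_j,h\rangle|\ge\lambda rL\|h\|\qquad\text{for all }h\in H.$$

*Proof.* **1.** *Many probes have short edges.* Call a probe *good* if $2\beta\le U_i\le1-2\beta$ and $f(t_i)\ge b$. This has probability at least $1-5\beta$. Let $N_i$ count the short edges at probe $i$, and put

$$S=\sum_{i\text{ good}}\min(N_i,L).$$

Given the score of a good probe, its edges are short independently with probability $2w$. Since $2w\Delta=L$, (3) gives $\mathbb ES\ge(1-8\beta)rL$.

On the other hand, $\mathbb E[S\mid\text{anchors}]\le2wK\le rL$ always. By Markov's inequality, this conditional mean is at least $(1-800\beta)rL$ with probability at least 0.99. Given the anchors, the terms of $S$ are independent and lie in $[0,L]$, so the conditional variance is at most $rL^2$. Since $r\ge100/\beta^2$, with probability at least 0.98 we have

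$$S\ge(1-801\beta)rL\ge sL,\qquad s\triangleq\lceil(1-\eta/6)r\rceil.$$

Condition on the anchors and all scores, and suppose this event holds. List each good probe $\min(N_i,L)$ times consecutively, and deal the first $sL$ entries cyclically into sets $S_1,\dots,S_L$. Each set has $s$ distinct members.

For a listed probe, let $z_i$ be $g_i$ minus the average of $g_j$ over its short edges. The triangle inequality gives

$$\Lambda(h)\ge\sum_{l=1}^L\sum_{i\in S_l}|\langle z_i,h\rangle|.\tag{7}$$

Under our conditioning, the $z_i$ are independent, and their marginals in unit directions of $H$ have densities at most $B/b$.

**2.** *Each set is likely to detect all directions.* We use a compression argument in the manner of [13]. Suppose some unit $a\in H$ has $|\langle z_i,a\rangle|\le\kappa$ on a subset $S'\subset S_l$ of size at least $s-\eta r/6$. The polytope

$$\{h\in H:|\langle z_i,h\rangle|\le1\text{ for }i\in S'\}$$

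is almost surely bounded and contains $a/\kappa$. It therefore has a vertex of norm at least $1/\kappa$.

This vertex is determined by $\dim H\le n$ indices with signs. Given the vectors with these indices, each other constraint in $S'$ holds independently with probability at most $2\kappa B/b$. Since $n\le(1-2\eta/3)r$, there are at least $\eta r/3$ such constraints. There are at most $4^s$ choices of $S'$, indices and signs. The supposed event thus has probability at most

$$4^r(2\kappa B/b)^{\eta r/3}\le0.01.$$

Outside this event, $\sum_{i\in S_l}|\langle z_i,h\rangle|\ge(\eta r\kappa/6)\|h\|$ for all $h\in H$. By Markov's inequality, with probability at least 0.98 this holds for at least half of the sets. Now apply (7). ∎

### 5.2 Short Edges Almost Cancel

Define

$$Z=\sum_{ij}\sigma_{ij}(g_i-g_j).$$

Up to sign, this weights each alternative by its in-degree minus its out-degree among the short edges, as in the instance vector expansion of [12, Remark 1].

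**Lemma 3.** *If $J=J(\eta,B)$ is large enough, then $\|Z\|\le\lambda rL/2$ with probability at least 0.99.*

*Proof.* Write $Y=\sigma_{ij}(g_i-g_j)$ for a typical term. We expand $\mathbb E\|Z\|^2$ over ordered pairs of edges. The constants in this proof depend only on $B$.

*Equal edges.* Given either endpoint, an edge is short with probability at most $2w$. Hence $\mathbb E\|Y\|^2\le Cwn$.

*Edges with different probes.* We have $\mathbb E[\sigma_{ij}\mid x_j]=0$, so

$$\mathbb E[Y\mid x_j]=\mathbf 1\{\beta\le U_j\le1-\beta\}\int\psi_w(u-U_j)\,\bar g(u)\,du.$$

Two edges sharing an anchor contribute $\mathbb E\|\mathbb E[Y\mid x_j]\|^2\le Cw^2/J$, by (6). Two disjoint edges contribute $\|\mathbb EY\|^2$, which is no larger.

*Distinct edges with the same probe.* There are at most $K\Delta$ such pairs. The variable $\mathbb E[\sigma_{ij}\mid x_i]$ has modulus at most $w$, and vanishes unless $U_i$ is within $w$ of $\beta$ or $1-\beta$. By (4) and Cauchy–Schwarz, its product with $g_i$ has mean square at most $Cw^{5/2}n$. By (4) and Young's inequality, $\mathbb E[\sigma_{ij}g_j\mid x_i]$ has mean square at most $Cw^2$. Each pair therefore contributes at most $C(w^{5/2}n+w^2)$.

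Using $Kw\le rL/2$, $\Delta w=L/2$ and $n\le r$, we obtain

$$\mathbb E\|Z\|^2\le C(rL)^2\Big(\frac1L+\frac1J+\sqrt w+\frac1r\Big)\le\frac{4C(rL)^2}{J}.$$

Choose $J$ with $4C/J\le\lambda^2/400$, and apply Markov's inequality. ∎

*Proof of Theorem 2.* Take $r=\max(r_+,J)\le Jn$. If $r=J$, note that $T(r_+)\le2N\le J^2+2T(J)$. So in either case, a large enough constant in the hypothesis ensures $T(r)\ge T(r_+)/4$. It also ensures (5), and gives $w\le Cn/T(r_+)$.

Let $W=\sum_{ij\text{ short}}|t_i-t_j|$. Then

$$\mathbb EW\le2wK\int_\beta^{1-\beta}\big(Q(u+w)-Q(u-w)\big)du\le4w^2K\big(Q(1-\tfrac\beta2)-Q(\tfrac\beta2)\big).$$

The variance of the score is bounded, so $W\le CwrL$ with probability at least 0.99. Assume this and the conclusions of both lemmas.

Write a feasible candidate as $\theta'=\alpha\theta+h$ with $h\in H$. Here $\alpha=1$ for metric costs and $|\alpha|\le1$ for linear costs. On a short edge, feasibility says that

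$$a_{ij}\triangleq\sigma_{ij}\langle g_i-g_j,h\rangle\ge-\alpha|t_i-t_j|.$$

Hence $|a_{ij}|\le a_{ij}+2\alpha_+|t_i-t_j|$. Summing gives $\Lambda(h)\le\langle Z,h\rangle+2\alpha_+W$, and therefore $\|h\|\le C\alpha_+w$.

This settles the metric case. In the linear case, $\alpha\le0$ would force $h=0$ and $\theta'=-\theta$, which is infeasible. Thus $\alpha>0$, and $\|\theta'-\theta\|\le\sqrt2\|h\|$. ∎

## 6 The Minimax-Rate Estimator near the Threshold

In this section the costs are linear, the alternatives are standard Gaussian, and the graph is complete. We let $n\to\infty$ with

$$n/2\le M\le n+n^{7/17},\qquad\nu\triangleq\max\{n-M,\,n^{7/17}\},\qquad\ell\triangleq\log n.\tag{8}$$

"With high probability" means with probability tending to one, uniformly in this range.

**Theorem 3.** *In this setting, with high probability the estimator (1) satisfies*

$$(\nu/n)^{2/5}\,\ell^{-8}\le\|\bar v-\theta\|^2\le(\nu/n)^{2/5}\,\ell^{2}.$$

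*The same holds for the hard-margin ranking SVM. In particular, for $|M-n|\le n^{7/17}$, both have squared error $n^{-4/17+o(1)}$.*

The loss arises because Gaussian scores are most crowded near their median. The estimator can increase its margin by spreading these scores apart. Near $M=n$, doing so requires a large change of direction.

Relabel the alternatives so that $t_1<\dots<t_M$. In coordinates adapted to $\theta$, their matrix is $X=[\,t\ \ \Gamma\,]$, where $\Gamma$ is an $M\times(n-1)$ standard Gaussian matrix independent of $t$. Write $(Dy)_i=y_{i+1}-y_i$ for the *gaps* of a vector $y$. With $Q$ the Gaussian quantile function, put

$$\mu_i=M\int_{(i-1)/M}^{i/M}Q(u)\,du,\qquad\gamma=\frac{\sqrt{2\pi}}M,\qquad s_i=\frac iM-\frac12.$$

The number $M(D\mu)_i$ is a symmetric average of $Q'=\sqrt{2\pi}\,e^{Q^2/2}$ over points within $1/M$ of $i/M$. Also $|Q(u)|\ge\sqrt{2\pi}\,|u-1/2|$. Consequently,

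$$(D\mu)_i\ge\gamma(1+3s_i^2),\qquad (D\mu)_i\le\gamma\big(1+C(s_i^2+M^{-2})\big)\ \text{ if }|s_i|\le\tfrac14.\tag{9}$$

We use five known facts. All Gaussian matrices and vectors are standard.

**F1** [4]. The expected squared 2-Wasserstein distance between $N(0,1)$ and its empirical measure on $M\ge3$ samples is at most $C\log\log M/M$. By Jensen's and Markov's inequalities, $\|t-\mu\|^2\le\ell$ with high probability.

**F2** [16]. If $A$ is a $p\times q$ Gaussian matrix with $p\le q$ and $z$ is fixed, the shortest solution of $Ah=z$ has $\|h\|^2$ distributed as $\|z\|^2/\chi^2_{q-p+1}$.

**F3** [19; see also 20, Theorem 1.6]. The $k$th smallest singular value of a $p\times p$ Gaussian matrix is at most $Ck/\sqrt p$ with probability at least $1-e^{-ck}$.

**F4** [7]. Let $A$ be an $m\times M$ Gaussian matrix. Let $\mathcal Z$ be a closed subset of the sphere of radius $\rho$, with width $\omega(\mathcal Z)=\mathbb E\sup_{z\in\mathcal Z}\langle\xi,z\rangle$ for Gaussian $\xi$. Each of the following has probability at least $1-e^{-u^2/2}$:

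$$\min_{z\in\mathcal Z}\|Az\|\ge\rho(\sqrt{m-1}-u)-\omega(\mathcal Z),\qquad\|A\|\le\sqrt m+\sqrt M+u.$$

**F5** [1]. The projection of a Gaussian vector onto the cone of nondecreasing vectors in $\mathbb R^k$ has mean squared norm $\sum_{j\le k}1/j$.

Finally, set

$$\delta=(\nu/n)^{2/5}/\ell,\qquad\rho=\sqrt n\,\delta^{7/4}.$$

Then $\delta\to0$, and

$$\rho^2=\nu\delta\,\ell^{-5/2},\qquad\rho\ge n^{3/34}\ell^{-7/4},\qquad\delta^{-7/4}\le\nu\,\ell^{7/4}.\tag{10}$$

### 6.1 A Large Margin Is Available

**Lemma 4.** *With high probability, all gaps of $X\bar v$ are at least $\gamma(1+\delta/2)$. The same holds for the SVM.*

*Proof.* Let $\phi$ be the odd continuous function with slope $1$ on $[0,2\sqrt\delta]$, slope $-1$ on $[2\sqrt\delta,4\sqrt\delta]$, and value zero beyond. Define

$$y_i=\mu_i+\sqrt{2\pi}\,\delta\,\phi(s_i),\qquad z=y-t.$$

Considering $|s_i|\le\sqrt\delta$ and $|s_i|>\sqrt\delta$ separately in (9), we find

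$$(Dy)_i\ge\gamma(1+\delta+s_i^2).\tag{11}$$

By F1 and (10), $\|z\|\le C\rho$ with high probability. Condition on such a $t$. We will find $h$ with $\|h\|^2\le C\rho^2/\nu=o(\delta)$ for which all gaps of $t+\Gamma h$ are at least $\gamma(1+\delta)$.

If $n-M\ge n^{7/17}$, take the shortest solution of $\Gamma h=z$ and apply F2.

Otherwise $|M-n|\le\nu=n^{7/17}$, and we use the slack in (11) to drop some of these equations. Let $m=\lceil3\nu\rceil$. Choose $2m$ tent-shaped unit vectors, with disjoint supports of length comparable to $M/m$ inside $\{i\le M/4\}$. Their gaps have modulus at most $C(m/M)^{3/2}$. By Bessel's inequality, we can select $m$ of them, $b_1,\dots,b_m$, with $|\langle b_j,z\rangle|\le\|z\|/\sqrt m$.

Let $\Pi$ project onto the orthogonal complement of the selected tents, and let $h$ be the shortest solution of $\Pi\Gamma h=\Pi z$. Since $n-M+m\ge2\nu$, F2 gives $\|h\|^2\le C\rho^2/\nu$ with high probability. Moreover,

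$$t+\Gamma h=y+\sum_jc_jb_j,\qquad c_j=\langle\Gamma^Tb_j,h\rangle-\langle b_j,z\rangle.$$

The vectors $\Gamma^Tb_j$ are independent of $\Pi\Gamma$, and hence of $h$. Thus $\max_j|c_j|\le C\rho\sqrt{\ell/\nu}$ with high probability. The tents change each gap by at most

$$C\rho\sqrt{\ell/\nu}\,(\nu/n)^{3/2}=C\ell^{-5/4}/n=o(\gamma).$$

They affect only gaps with $s_i^2\ge1/16$, so (11) absorbs the change.

In both cases, the unit vector along $\theta+h$ produces gaps of at least $\gamma(1+\delta-o(\delta))$. The SVM maximizes the smallest gap, so it does at least as well.

With high probability, all distances $\|x_i-x_j\|$ equal $\sqrt{2n}\,(1+O(\sqrt{\ell/n}))$. Since $\sqrt{\ell/n}=o(\delta)$, the denominators in (1) cost only another factor $1-o(\delta)$. ∎

### 6.2 Changing the Scores Is Expensive

A typical $h$ has $\|\Gamma h\|^2\approx n\|h\|^2$. The next lemma shows that, when $\nu\ll n$, displacements that preserve the ranking are far less effective.

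**Lemma 5.** *Fix $c_1>0$. With high probability, every $h$ such that $t+\Gamma h$ is nondecreasing and $\|\Gamma h\|\ge c_1\rho$ satisfies*

$$\|\Gamma h\|^2\le C\nu\ell^4\|h\|^2.$$

*Proof.* Put $m=\lceil\nu\ell^4\rceil$ and $\rho_1=c_1\rho$. If $m>n/4$, the claim follows from $\|\Gamma\|\le3\sqrt n$. So assume $m\le n/4$. By convexity, we may shrink $h$ until $\Gamma h$ belongs to

$$\mathcal Z=\{z:\|z\|=\rho_1,\ t+z\text{ is nondecreasing}\}.$$

**1.** *The set $\mathcal Z$ has small width.* We use a blocking argument from isotonic regression [3]. With high probability, $t_M-t_1\le4\sqrt\ell$; condition on such a $t$. Partition the indices into intervals on each of which $t$ varies by at most $\rho_1/\sqrt M$. By (10), the number of intervals can be taken to be

$$k\le1+4\sqrt{\ell M}/\rho_1=O(\nu\ell^{9/4}).$$

Let $\tilde t$ be constant on each interval, with $\|t-\tilde t\|\le\rho_1$. For $z\in\mathcal Z$, the vector $z+t-\tilde t$ has norm at most $2\rho_1$ and is nondecreasing on each interval. Width is invariant under translation, so F5 gives

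$$\omega(\mathcal Z)\le2\rho_1\sqrt{k(1+\log M)}=o(\rho_1\sqrt m).$$

**2.** *Every $z\in\mathcal Z$ has a component along the weak directions of $\Gamma$.* Let $F$ be spanned by the eigenvectors for the $m$ smallest eigenvalues of $\Gamma\Gamma^T$. This is almost surely well defined, since $m$ exceeds the nullity.

By rotational invariance, $F$ has the law of the row space of an $m\times M$ Gaussian matrix $A$, independently of $t$. In that representation, the projection $\Pi_F$ satisfies $\|\Pi_Fz\|\ge\|Az\|/\|A\|$. By F4, with high probability

$$\|\Pi_Fz\|\ge c\rho_1\sqrt{m/n}\qquad\text{for all }z\in\mathcal Z.\tag{12}$$

**3.** *Producing that component requires a long $h$.* Append independent rows or columns to $\Gamma$ to form a square Gaussian matrix $\tilde\Gamma$. At most $\nu\le m$ rows are added. By F3, with high probability there is a $2m$-dimensional subspace on which $\tilde\Gamma^T$ has norm at most $Cm/\sqrt n$.

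Its intersection with $\mathbb R^M$ has dimension at least $m$, and $\Gamma^T$ obeys the same bound there. The min–max principle yields

$$\|\Pi_F\Gamma h\|\le Cm\|h\|/\sqrt n.$$

Together with (12), this gives $\|\Gamma h\|=\rho_1\le C\sqrt m\,\|h\|$. ∎

*Proof of Theorem 3.* Write either estimate as $\alpha\theta+h$ with $h\perp\theta$, and put $\tau=1-\alpha\in[0,2]$. Its squared error is $2\tau$, and $\|h\|^2\le2\tau$.

By Lemma 4, the gaps of $y=\alpha t+\Gamma h$ are at least $\gamma(1+\delta/2)$. In particular, $t+\Gamma h=y+\tau t$ is nondecreasing. By (9), for a small enough $c$,

$$\big(D(y-\alpha\mu)\big)_i\ge\gamma(\delta+\tau)/4\qquad\text{whenever }|s_i|\le c\sqrt{\delta+\tau}.$$

A vector with $k$ consecutive gaps of at least $a>0$ has norm at least $cak^{3/2}$. Applying this with $k$ of order $M\sqrt{\delta+\tau}$ bounds $\|y-\alpha\mu\|$ from below. Since $\|t-\mu\|=o(\rho)$, we obtain

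$$\|\Gamma h\|=\|y-\alpha t\|\ge c_1\sqrt n\,(\delta+\tau)^{7/4}\ge c_1\rho$$

for a universal $c_1$. Lemma 5 now gives

$$n(\delta+\tau)^{7/2}\le C\nu\ell^4\,\tau.$$

Dropping $\delta$ on the left yields $\tau\le C(\nu/n)^{2/5}\ell^{8/5}$. Dropping $\tau$ on the left yields $\tau\ge c(\nu/n)^{2/5}\ell^{-15/2}$. ∎

### 6.3 Comparison with Least Squares

To see that the loss is avoidable, it is enough to use the classical device of replacing ranks by normal scores.

**Proposition 1.** *In the setting of Theorem 3, let $k=\max\{n-M,\lceil\sqrt n\rceil\}$. Keep $n-k$ alternatives chosen in advance, and form $X$ and $\mu$ for this smaller pool. Let $\hat v$ be the unit vector along $X^\dagger\mu$. With high probability,*

$$\|\hat v-\theta\|^2\le C\ell k/n.$$

*Proof.* We have $X^\dagger\mu-\theta=X^\dagger(\mu-t)-\Pi_{\ker X}\theta$. The first term is no longer than the shortest solution of $\Gamma h=\mu-t$. By F1 and F2, its squared norm is at most $2\ell/k\le2\ell k/n$ with high probability.

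The kernel of $X$ is a uniform $k$-dimensional subspace, so the second term has mean squared norm $k/n$. Apply Markov's inequality. Normalizing at most doubles the error. ∎

## 7 Applications

### 7.1 Stars, Matchings and Small Pools

Suppose the alternatives are as in Example 1, that $T(r_+)\ge\eta N/2$, and that $N/n$ exceeds a constant depending on $\eta$. Since $T(r_-)\le2N$, Theorems 1 and 2 show that the optimal error has order $n/N$. The estimators of [12] can then be improved only by a factor depending on $\eta$.

The condition on $T(r_+)$ holds in each of the following cases.

1. The graph is a forest with $N\ge4n$, such as a star, a path or a matching.
2. The graph is regular, with $M\ge(1+3\eta)n$ and $n\ge1/\eta$.
3. The graph is arbitrary, with $N\ge4n^2$.

In the first and third cases, $r_+\le2n$ vertices span at most half of the edges. In the second, $T(r_+)=2N(1-r_+/M)$.

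Thus a pool of $1.01n$ alternatives supports on the order of $n^2$ comparisons, at only a constant-factor loss relative to drawing a fresh pair every time.

### 7.2 Cliques

The number of comparisons can also be misleading. Take a clique on $\lfloor n/2\rfloor$ vertices together with a disjoint matching of $\lfloor n^{3/2}\rfloor$ edges. There are about $n^2/8$ comparisons, but both trimmed sums have order $n^{3/2}$. Under the distributions of Example 1, the optimal error has order $n^{-1/2}$, although $n/N$ has order $n^{-1}$.

Now take a single clique, with linear costs and Gaussian alternatives. For $n/2\le M\le n-\sqrt n$, Theorem 1 with $r=M$ and Proposition 1 show that the optimal squared error is $1-M/n$, up to a logarithm. By Theorem 3, the minimax-rate estimator attains only the $2/5$ power of this, up to logarithms. At $M=n$, its squared error exceeds that of least squares by a factor of at least $n^{9/34-o(1)}$.

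Finally, let $M=n+\lfloor n^{7/17}\rfloor$. Then $n/T(n)$ has order $n^{-7/17}$, while the feasible direction $\bar v$ has error $n^{-2/17+o(1)}$. Hence Theorem 2 is false with $\eta=0$.

## 8 Concluding Remarks

For error-free comparisons of random alternatives, the trimmed degree sum bounds the attainable accuracy from both sides. Under the distributions of Example 1, whenever $T(r_-)$ and $T(r_+)$ are comparable and large relative to $n$, the estimators of [12] are optimal up to constants. For a fully ranked Gaussian pool of about $n$ alternatives, maximizing the margin loses a power of $n$, and we have determined the exponent of its error.

The results have several limits. The constant in Theorem 2 grows very quickly as $\eta\to0$. Theorem 3 concerns linear costs only, and does not cover $M>n+n^{7/17}$. Proposition 1 is a benchmark, and we do not claim that it is optimal when $M>n-\sqrt n$. It would be interesting to know whether the Chebyshev center suffers a similar loss, and whether the degrees still determine the error when the judges make mistakes.

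## References

1. D. Amelunxen, M. Lotz, M.B. McCoy, and J.A. Tropp. Living on the edge: phase transitions in convex programs with random data. *Information and Inference*, Vol. 3, 2014.
2. M.-F. Balcan and P.M. Long. Active and passive learning of linear separators under log-concave distributions. *Conference on Learning Theory*, 2013.
3. P.C. Bellec. Sharp oracle inequalities for least squares estimators in shape restricted regression. *Annals of Statistics*, Vol. 46, 2018.
4. S. Bobkov and M. Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Memoirs of the AMS*, Vol. 261, 2019.
5. A. Engel and C. Van den Broeck. *Statistical Mechanics of Learning.* Cambridge University Press, 2001.
6. D. Fresen. A multivariate Gnedenko law of large numbers. *Annals of Probability*, Vol. 41, 2013.
7. Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, Springer, 1988.
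8. R. Herbrich, T. Graepel, and K. Obermayer. Large margin rank boundaries for ordinal regression. *Advances in Large Margin Classifiers*, MIT Press, 2000.
9. K.G. Jamieson and R.D. Nowak. Active ranking using pairwise comparisons. arXiv:1109.3701, 2011.
10. T. Joachims. Optimizing search engines using clickthrough data. *ACM SIGKDD Conference on Knowledge Discovery and Data Mining*, 2002.
11. B. Kadıoğlu, P. Tian, J. Dy, D. Erdoğmuş, and S. Ioannidis. On the sample complexity of rank regression from pairwise comparisons. arXiv:2105.01463, 2021.
12. P. Kingston, J. von Hinezmeyer, and M. Egerstedt. Metric preference learning with applications to motion imitation. *Controls and Art*, Springer, 2014.
13. N. Littlestone and M.K. Warmuth. Relating data compression and learnability. Manuscript, 1986.
14. P.M. Long. On the sample complexity of PAC learning half-spaces against the uniform distribution. *IEEE Transactions on Neural Networks*, Vol. 6, 1995.
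15. A.K. Massimino and M.A. Davenport. As you like it: localization via paired comparisons. arXiv:1802.10489, 2018.
16. R.J. Muirhead. *Aspects of Multivariate Statistical Theory.* Wiley, 1982.
17. H.Q. Nguyen, V.K. Goyal, and L.R. Varshney. Frame permutation quantization. arXiv:0909.1599, 2009.
18. N.B. Shah, S. Balakrishnan, J. Bradley, A. Parekh, K. Ramchandran, and M.J. Wainwright. Estimation from pairwise comparisons: sharp minimax bounds with topology dependence. arXiv:1505.01462, 2015.
19. S.J. Szarek. Condition numbers of random matrices. *Journal of Complexity*, Vol. 7, 1991.
20. F. Wei. Upper bound for intermediate singular values of random matrices. arXiv:1606.03931, 2016.
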